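# Approximation Schemes for Multi-Item Capacitated Lot Sizing with Stationary Costs and Small Overtime

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-item capacitated lot size problem, products with their own setup and holding costs share one production capacity. We show that if these costs do not vary over time, the problem can be approximated to any accuracy with an arbitrarily small amount of overtime, for any numbers of items and periods. For constant capacity and fixed $\varepsilon>0$, a polynomial time algorithm exceeds capacity by at most a fraction $\varepsilon$ in each period. Its cost is at most $1+\varepsilon$ times the optimum without overtime, provided that holding one period's demand of an item for one period never costs more than a setup. Otherwise, the bound has an additional term, at most $\varepsilon$ times the cost of holding all demand for one period. A second algorithm removes this term and permits time-varying capacities. It runs in quasi-polynomial time when the ratios of the positive capacities are quasi-polynomially bounded. Unless P = NP, the polynomial time result fails without overtime or with time-varying setup costs.

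## 1. Introduction and Motivation

A plant that makes many products on one facility must balance setups against inventories, and must fit the resulting lots into a limited capacity. The multi-item capacitated lot size problem has been the standard model of this decision since Manne (1958). It has a large literature of formulations and heuristics, but few performance guarantees.

Leung, Magnanti and Vachani (1987) pointed to this deficiency. They observed that guarantees were available only in special cases, notably when the items far outnumber the periods. They derived facets of the single item polytope and found that these close most of the integrality gap of small multi-item problems. Their study left two questions. Which constraints should be added to the model a priori, in place of cutting planes? And how can a fractional solution be turned into a good production plan?

This paper answers both questions, in the sense of worst case analysis, for problems with stationary costs when a little overtime is allowed. For constant capacity, we write down polynomially many linear programs of polynomial size, and show how to round their solutions. The best rounded plan uses at most a fraction $\varepsilon$ of overtime in each period. Its cost is within a factor $1+\varepsilon$ of the optimum, apart from an additive term that vanishes unless some single demand costs more to hold for one period than to set up. A quasi-polynomial dynamic program eliminates that term, and also handles time-varying capacities of quasi-polynomially bounded ratio. Neither result restricts the number of items, the horizon, the utilization, or the cost ratios between items.

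Three observations lead to these results. First, the demand of each item can be cut, at negligible cost, into jobs that are each concentrated around one date. Second, among the jobs whose dates fall in a short block of periods, only a bounded volume needs accurate timing. If there are more jobs, congestion already forces a holding cost that dwarfs any timing error. Third, a block and its accurately timed jobs form a subproblem that has an exact network formulation and only a bounded influence on the rest of the problem. A fractional solution can therefore be rounded with errors that do not grow with the horizon.

Section 2 reviews earlier work, and Section 3 states the model and the results. Section 4 decomposes the demand into jobs. Section 5 presents the formulation for constant capacity, and Section 6 rounds it. Section 7 treats time-varying capacities.

## 2. Previous Contributions

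### Lot Size Problem

The multi-item problem is NP-hard with constant capacity (Bitran and Yanasse, 1982), and strongly NP-hard in general (Chen and Thizy, 1990). Manne's linear program has an optimal solution with at most one fractional item per period, and Bitran and Matsuo (1986) derived error bounds from such solutions. These bounds are useful when the number of items is large relative to the horizon.

Barany, Van Roy and Wolsey (1984), Eppen and Martin (1987), Leung, Magnanti and Vachani (1987), and Pochet and Wolsey (1993) strengthened the description of the individual items. Remark 3.1 shows that this alone cannot give our results. We do use Eppen and Martin's device of writing a dynamic program as a network flow.

For a single item, van Hoesel and Wagelmans (2001) gave a fully polynomial approximation scheme. For several items, the known guarantees mostly concern a different model, in which one *joint* setup serves all items. For that model, Levi, Lodi and Sviridenko (2008) obtained a 2-approximation with constant capacity, and Li (2017) a 10-approximation with arbitrary capacities. Federgruen, Meissner and Tzur (2007) obtained $\varepsilon$-optimal heuristics for it under conditions on the parameters.

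The closest work with item-dependent setups is that of Chen, Li and Liang (2025) on fixed charge transportation. This corresponds to lot sizing with all demand due in the last period. Their results include constant factor approximations for several cost structures and a hardness result that we use below. We know of no earlier approximation scheme, with or without overtime, for item-dependent setups when both the number of items and the horizon are part of the input.

### Approximation and Rounding Methods

We draw on several established techniques. The breakpoints in Section 4 come from the part-period rule, whose worst case Axsäter (1982) studied. We choose grids by the shifting argument of Hochbaum and Maass (1985). The use of blocks nested in longer intervals follows Chuzhoy, Ostrovsky and Rabani (2006), and the creation of idle time at small cost is familiar from Afrati et al. (1999). Lemma 6.1 is the rounding argument of Beck and Fiala (1981) and Karp et al. (1987). Section 7 adapts the grouping method of Fernandez de la Vega and Lueker (1981).

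## 3. Problem Description

There are $n$ items and $T$ periods. Item $i$ has demand $d_{it}$ in period $t$, setup cost $s_i$, and holding cost $h_i$ per unit per period. Period $t$ has capacity $C_t$. All data are nonnegative rationals. We measure each item in units of the capacity it consumes, and there are no setup times.

**MLSP**

$$\text{Minimize}\quad \sum_{i}\sum_{t}(s_iy_{it}+h_iI_{it}) \tag{3.1}$$

$$\text{subject to}\quad I_{i,t-1}+x_{it}=d_{it}+I_{it},\qquad I_{i0}=I_{iT}=0,\qquad \forall i,t \tag{3.2}$$

$$0\le x_{it}\le \Big(\sum_v d_{iv}\Big)y_{it},\qquad I_{it}\ge0,\qquad y_{it}\in\{0,1\},\qquad \forall i,t \tag{3.3}$$

$$\sum_i x_{it}\le C_t,\qquad \forall t. \tag{3.4}$$

We assume that the problem is feasible and denote its optimal value by $v^*$. A *plan* is a solution of (3.2) and (3.3). Its *load* in period $t$ is $\sum_i x_{it}$. Let

$$H=\sum_{i,t}h_id_{it},\qquad H^+=\sum_{i,t}\max\{0,\;h_id_{it}-s_i\}.$$

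Every plan satisfies $\min\{h_id_{it},s_i\}\le s_iy_{it}+h_iI_{i,t-1}$, and so

$$H\le v^*+H^+. \tag{3.5}$$

**Theorem 3.1.** *Suppose that $C_t=C$ for all $t$. For every fixed $\varepsilon>0$, a polynomial time algorithm finds a plan with load at most $(1+\varepsilon)C$ in every period and cost at most $(1+\varepsilon)v^*+\varepsilon H^+$.*

The term $H^+$ vanishes if $h_id_{it}\le s_i$ for all $i$ and $t$. Also, $H^+\le H$. Therefore, if the objective includes a stationary production cost of at least $h_i$ per unit of item $i$, the theorem gives a factor $1+\varepsilon$ for arbitrary demands.

Let $C_{\max}$ and $C_{\min}$ be the largest and the smallest positive capacity, and let $N=2nTC_{\max}/C_{\min}$.

**Theorem 3.2.** *For arbitrary capacities and every fixed $\varepsilon>0$, a plan with load at most $(1+\varepsilon)C_t$ in every period $t$ and cost at most $(1+\varepsilon)v^*$ can be found in time $N^{O(\log^3N)}$ times a polynomial in the input length.*

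We first show that both the overtime and the stationarity of the setup costs are needed in Theorem 3.1.

**Proposition 3.1.** *Unless P = NP, there is a constant $\kappa>0$ for which no polynomial time algorithm achieves either of the following, even with constant capacity $C$ and zero holding costs:*

*(a) load at most $C$ and cost at most $(1+\kappa)v^*$, when all setup costs equal 1;*

*(b) load less than $3C/2$ and cost at most $(1+\kappa)v^*$, when the setup costs $s_{it}\in\{1,2\}$ may depend on the period.*

**Proof.** In both reductions, all demand is due in period $T$.

(a) Consider $T$ supplies $a_k$ and $q$ demands $b_j$, with equal totals $S$. Minimizing the number of positive shipments in a transportation plan for these data is APX-hard (Chen, Li and Liang, 2025). The minimum is $T+q-\pi$, where $\pi$ is the largest number of parts in a partition of the supplies and demands into balanced parts.

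Take $C=S+1$ and items with demands $b_j$ and $C-a_k$. A feasible plan fills every period. Join each item to the periods that produce it. Since $C>S$, each connected component has as many periods as items of the second kind, and so defines a balanced part. Conversely, each balanced part can be served by a forest. Thus $v^*=2T+q-\pi$, which is at most twice the transportation optimum, and a plan of cost $v^*+\delta$ yields a transportation plan within $\delta$ of optimal.

(b) Consider three-dimensional matching on sets $X,Y,Z$ of cardinality $q$, with each element in at least one and at most three triples. For some $\kappa_0>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching larger than $(1-\kappa_0)q$ (Petrank, 1994).

We use the construction of Lenstra, Shmoys and Tardos (1990). The periods are the triples and $C=2$. Each element of $Y\cup Z$ gives an item with demand 1. An element of $X$ in $k$ triples gives $k-1$ items with demand 2. A setup costs 1 if the triple contains the item's element, and 2 otherwise. Then $n=T+q\le4q$, and a perfect matching gives $v^*=n$.

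In a plan of cost at most $(1+\kappa)n$, discard the at most $\kappa n$ items that cost more than 1. If the loads are less than 3, at most $q+\kappa n$ periods lack a remaining item of demand 2. Hence at least $q-2\kappa n$ periods hold two remaining items of demand 1. Deleting at most $\kappa n$ of these triples leaves a matching, of cardinality at least $(1-12\kappa)q$. ■

**Remark 3.1.** Let $T=2$, and take three items with $s_i=1$, $h_i=0$ and demand $2C/3$ in period 2. Averaging the two single-setup plans of each item gives a fractional solution of cost 3. It satisfies (3.4) and every valid single item inequality. Yet every plan with load less than $4C/3$ costs at least 4. A formulation with a gap of $1+\varepsilon$ must therefore treat several items together.

## 4. Decomposition of the Demand

Throughout, $\varepsilon=1/m$ for an integer $m\ge10$. We prove both theorems with $O(\varepsilon)$ in place of $\varepsilon$, where the hidden constant is absolute. Rescaling $\varepsilon$ then gives the stated bounds.

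We discard items without demand. If all $s_i$ are zero, MLSP is a linear program. Otherwise, let $S=\sum_is_i\le v^*$. Raise each $s_i$ to at least $\varepsilon S/(nT)$ and each $h_i$ to at least $\varepsilon S/(T\sum_{i,t}d_{it})$. This changes $H$ and the cost of any plan by at most $2\varepsilon v^*$. We may thus assume that all costs are positive.

### Parcels

Let $\gamma=\varepsilon^2C_{\min}/(nT)$. Cut each demand $d_{it}$ into *parcels* of volume $\gamma$ and at most one smaller parcel, and order the parcels of each item by due date. A parcel $p$ has volume $\mathrm{vol}(p)$, due date $\mathrm{due}(p)$ and holding rate $h(p)$. For fixed $\varepsilon$, the number of parcels is polynomial in $N$.

The *size* of a set of parcels is $\gamma$ times its cardinality. It is at least the volume of the set, and exceeds it by at most $\varepsilon^2C_{\min}$. We charge capacity by size and holding cost by volume.

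**Lemma 4.1.** *Some plan of cost at most $v^*$ produces each parcel $p$ in a single period $t(p)\le\mathrm{due}(p)$, with $t(p)$ nondecreasing along each item, and produces parcels of total size at most $(1+\varepsilon)C_t$ in each period $t$.*

**Proof.** In an optimal plan, use stock first-in, first-out. Let $t(p)$ be the period that completes the production of $p$. Producing all of $p$ in $t(p)$ adds no setup and no holding cost. A period gains less than one parcel per item, and gains nothing if $C_t=0$. Finally, $n\gamma+\varepsilon^2C_{\min}\le\varepsilon C_{\min}$. ■

We call this plan the *base plan*. It is used only in the analysis.

### Jobs

We want to cut the demand of an item into pieces that are concentrated in time. A cut normally duplicates one setup, which is too expensive if the item has a few large demands far apart. In that case we let the later piece take a small quantity, without a setup, from an overproduction of the earlier piece.

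Fix an item, drop its index, and write $\mu_v=hd_v/s$. The first *breakpoint* is the first period with positive demand. If $b$ is a breakpoint, the next one is the first period $b'$, if any, with $\sum_{b<v\le b'}(v-b)\mu_v>1$. Thus

$$\sum_{b<v<b'}(v-b)\mu_v\le1, \tag{4.1}$$

where $b'=T+1$ if $b$ is the last breakpoint.

For consecutive breakpoints, every plan either has a setup in $(b,b']$ or pays more than $s$ for the inventories of periods $b,\dots,b'-1$. It also has a setup by the first breakpoint. Consequently,

$$\sum_i s_i\cdot(\text{number of breakpoints of item } i)\le v^*. \tag{4.2}$$

A *job* consists of the parcels of one item that are due in an interval of periods. We form the jobs from left to right, starting at the first breakpoint. Let $\Gamma=8m4^m$. Suppose the current job starts in period $f$. Let $b_1<b_2<\cdots$ be the breakpoints from $f$ on, and put

$$M_k=\sum_{f\le v\le b_k}(b_k-v)\mu_v .$$

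The construction maintains $M_1\le\Gamma$. Let $k$ be the smallest index for which one of the following cases applies, and use the first applicable case. The *anchor* of the job is $\tau=b_k$.

(i) If $b_k$ is the last breakpoint, the job ends in period $T$.

(ii) If $k=m$, the job ends in period $b_{k+1}-1$. The next job then has $M_1=0$.

(iii) If $M_{k+1}>\Gamma^{k+1}$, the job ends in period $\lfloor\tau+\ell\rfloor$, with $\ell$ chosen below. The next job receives an *allowance* of $\varepsilon V/\Gamma^k$, where $V$ is the volume of the current job.

In every case $M_k\le\Gamma^k$, and the job contains a breakpoint.

To choose $\ell$ in case (iii), let $g=b_{k+1}-\tau$ and $Y(\ell)=\sum_{\tau+\ell<v<b_{k+1}}\mu_v$. Consider the $m$ values $\ell=g/2^{m+1},\dots,g/2^{2m}$. Those below $v-\tau$ sum to at most $2(v-\tau)$. By (4.1), the $m$ numbers $\ell Y(\ell)$ therefore sum to at most 2. Choose $\ell$ to minimize $\ell Y(\ell)$, and write $Y=Y(\ell)$. Then

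$$\ell Y\le2\varepsilon,\qquad gY\le4^m,\qquad \ell\le\varepsilon(g-\ell). \tag{4.3}$$

The next job has $M_1\le gY\le\Gamma$, as required. Moreover, $M_{k+1}\le M_k+g(hV/s+Y)$, so $ghV/s\ge\Gamma^{k+1}/2$. The allowance $\alpha=\varepsilon V/\Gamma^k$ thus satisfies

$$gh\alpha/s\ge\varepsilon\Gamma/2=4^{m+1}. \tag{4.4}$$

### Schedules

A *lot* is a set of consecutive parcels of one job, and its *deadline* is their earliest due date. A *schedule* partitions every job into lots and treats each lot in one of two ways.

- A lot may be *placed* in a period $t$ no later than its deadline. This costs $s+h\sum_p\mathrm{vol}(p)(\mathrm{due}(p)-t)$ and adds the size of the lot to the load of $t$.
- The first lot of a job may instead be *drawn*, if its volume is within the allowance of the job. This costs $h\sum_p\mathrm{vol}(p)(\mathrm{due}(p)-\tau')$, where $\tau'$ is the anchor of the preceding job, and adds no load.

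Let $K=\Gamma^m+2$, and let $\tau(p)$ be the anchor of the job containing $p$.

**Theorem 4.1.**

*(a) The base plan satisfies $\sum_ph(p)\,\mathrm{vol}(p)\,|t(p)-\tau(p)|\le Kv^*$.*

*(b) Some schedule costs at most $(1+4\varepsilon)v^*$. Its lots are the sets of parcels of a job with a common value of $t(p)$, and each is either drawn or placed in that period.*

*(c) A schedule of cost $Z$ can be converted, in time polynomial in its length, into a plan of cost at most $(1+2\varepsilon)Z+2\varepsilon v^*$, with loads larger by a factor of at most $1+2\varepsilon$.*

**Proof.** (a) We have $|t(p)-\tau(p)|\le(\mathrm{due}(p)-t(p))+|\mathrm{due}(p)-\tau(p)|$. The first terms contribute the holding cost of the base plan. By (4.1), the second terms contribute at most $s(M_k+1)\le s(\Gamma^m+1)$ for each job. Now apply (4.2).

(b) The production of an item in one period may extend over several jobs. Let its first fragment keep the setup. Each later fragment is the first lot of a job, so it suffices to examine each cut between two jobs.

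At a cut of type (ii), pay one more setup. The preceding job has $m$ breakpoints, so by (4.2) these setups cost at most $\varepsilon v^*$.

At a cut of type (iii), the fragment is produced in a period $t\le\tau+\ell$. Its parcels due before $b_{k+1}$ have volume at most $sY/h$. Its other parcels are held for at least $g-\ell\ge g/2$ periods.

If the volume of the fragment exceeds $\alpha$, then (4.3) and (4.4) show that its holding cost is at least $s(4^{m+1}-4^m)/2\ge ms$. We pay one more setup, which is at most $\varepsilon$ times this holding cost.

Otherwise we draw the fragment. This raises the cost by at most $h\ell$ per unit. By (4.3), the increase is at most $2\varepsilon s$ for the parcels due before $b_{k+1}$, and at most $\varepsilon$ times the holding cost for the others.

Summing over the cuts and using (4.2) proves (b).

(c) Number the jobs of an item $1,\dots,J$. Let job $j$ have volume $V_j$, anchor $\tau_j$ and drawn volume $q_j$. Define

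$$\varphi_J=1,\qquad \varphi_j=1+\varphi_{j+1}q_{j+1}/V_j .$$

Since $q_{j+1}\le\varepsilon V_j$, all $\varphi_j$ are at most $1/(1-\varepsilon)\le1+2\varepsilon$.

Produce $\varphi_j$ times the volume of each placed lot of job $j$. By induction on $j$, we can supply $\varphi_j$ times each parcel of job $j$ by its due date. Indeed, doing so leaves a surplus $(\varphi_j-1)V_j=\varphi_{j+1}q_{j+1}$, which is exactly what the drawn lot of job $j+1$ requires.

It remains to charge the carrying of this surplus from the due dates of job $j$ to those of the drawn lot. Split that time at $\tau_j$. The time after $\tau_j$ costs $\varphi_{j+1}$ times the cost of the drawn lot. The signed time before $\tau_j$ costs

$$(\varphi_j-1)\,h\sum_{p\in j}\mathrm{vol}(p)(\tau_j-\mathrm{due}(p))\le(2\varepsilon/\Gamma^k)\,sM_k\le2\varepsilon s .$$

By (4.2), these last terms total at most $2\varepsilon v^*$. ■

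## 5. An A Priori Formulation for Constant Capacity

In this section and the next, scale the capacity to $C=1$ and write $\Phi=v^*+H$. The number of parcels is now polynomial in $n$ and $T$.

### A Reference Schedule

We modify the schedule of Theorem 4.1(b) in two steps.

First, divide each job of size $\sigma>2m$ into consecutive parts with sizes between $m$ and $2m$. All parts keep the anchor, and the first keeps the allowance. This cuts fewer than $\sigma/m$ lots, none of them drawn. Since lots have size at most 2, the job had at least $\sigma/4$ placed lots, so its setup cost grows by a factor of at most $1+4\varepsilon$. In Sections 5 and 6, we call the parts jobs. A schedule for them is also a schedule for the original jobs.

Second, for a residue $\omega$ modulo $m^2$, call the periods $t>m$ with $t\equiv\omega$ *spare*, and the others *ordinary*. Empty each spare period as follows. List its parcels lot by lot, cut the list into $m$ nearly equal runs, and move the runs to the $m$ preceding periods. Each of these periods gains size at most $\varepsilon(1+\varepsilon)+\gamma\le2\varepsilon$.

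Emptying a period costs at most $m$ times the sum of its setup costs and the one-period holding costs of its parcels. Averaged over $\omega$, the total is $O(\varepsilon)\Phi$. Fix a residue that does no worse than the average.

The resulting *reference schedule* costs at most $v^*+O(\varepsilon)\Phi$, has loads at most $1+3\varepsilon$, and leaves the spare periods empty. If it places a lot in period $t$, define the *range* of the lot as $\rho=1+|t-\tau|$, where $\tau$ is the anchor of its job. By Theorem 4.1(a),

$$\sum_{\text{placed lots}}h\cdot\mathrm{vol}\cdot\rho\;\le\;Kv^*+(m+1)H\;\le\;K\Phi. \tag{5.1}$$

### Classes, Blocks and Units

Let $U=1+5\varepsilon$. A lot of size at most $\varepsilon$ has *class* 0, and its *padded size* and *weight* both equal its size. A larger lot has class $c=\lceil\text{size}/\varepsilon^2\rceil$, padded size $c\varepsilon^2$ and weight 1. Padding increases size by a factor of at most $1+\varepsilon$, so the padded loads of the reference schedule are at most $U$.

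Color the spare periods cyclically with the colors $0,1,\dots,2m^2$, *left* and *right*. Each color recurs every $P=(2m^2+3)m^2$ periods. The periods with a numerical color are *reserved* for use in Section 6.

Define the constants

$$\nu=10^4Km^3P^2,\qquad \Lambda=32m^2\nu P^2,\qquad \Xi=2K^2m^2P\Lambda .$$

Choose a length $B=2KmP\,\Xi^{\eta}$ with $\eta\in\{0,\dots,\Xi-1\}$, and put

$$E=8m\nu B,\qquad W=PE,\qquad D=4mPW=\Lambda B .$$

Choose also $L\in\{D,\dots,D+B-1\}$. All these numbers are bounded in terms of $\varepsilon$ alone.

The periods up to $L$ are *early*. Partition the later periods into consecutive *blocks* of $B$ periods, and also into consecutive *windows* of $W$ periods. The last block and the last window may be incomplete. Each block lies in one window.

A block *owns* its ordinary periods, its spare periods colored right, and the spare periods colored left in the preceding block, if there is one.

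For each block, list the jobs anchored in it in order of nonincreasing holding rate. Take jobs from this list until their total size reaches $\nu B$ or the list ends. These are the *home jobs* of the block. Their total size is at most $(\nu+1)B$.

A *unit* is either a block together with its home jobs, or a single job that is not a home job.

### The Linear Program

An *option* for a unit partitions its jobs into lots and treats each lot in one of four ways.

1. The lot is drawn, where this is permitted.
2. It is placed in an early period that is not reserved.
3. If the unit is a block, the lot is placed in a period that the block owns.
4. If its padded size is at most $U$, the lot is *booked* to a window whose first period $t$ is no later than its deadline. It is charged as if placed in period $t-3mPW$.

An option for a block also offers *rooms* in each of its ordinary periods. A room of class $c>0$, where $m<c\le2m^2$, has size $c\varepsilon^2$ and weight 1. Each such period also has one room of class 0, whose size is a nonnegative multiple of $\gamma$ and whose weight equals its size. In any period, the placed lots and the rooms of an option may total at most $U$ in size.

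For an option $o$, let $f_o$ be its cost and $e_{ot}$ the size it places in early period $t$. Let $a_{owc}$ be the weight of the class $c$ lots it books to window $w$, minus the weight of the class $c$ rooms it offers in $w$. Weight is at most $m$ times size, so

$$\sum_{w,c}|a_{owc}|\le m(\nu+1)B+2mB\le E/4. \tag{5.2}$$

Finally, designate at most $2mL$ units as *prominent*, and prescribe a vector of early loads for each. An option for a prominent unit is *admissible* if its vector $(e_{ot})$ is the prescribed one. An option for any other unit is admissible if $\sum_te_{ot}\le\varepsilon$. Let $O_u$ be the set of admissible options for unit $u$.

**LP**

$$\text{Minimize}\quad\sum_of_oz_o \tag{5.3}$$

$$\text{subject to}\quad\sum_{o\in O_u}z_o=1,\qquad\forall u \tag{5.4}$$

$$\sum_oa_{owc}z_o\le0,\qquad\forall w,c \tag{5.5}$$

$$\sum_oe_{ot}z_o\le U,\qquad\forall\text{ early } t \tag{5.6}$$

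$$z\ge0 .$$

**Lemma 5.1.** *For fixed $\varepsilon$, the choices of $\omega$, $\eta$, $L$, the prominent units and their early loads give polynomially many programs LP. Each has an equivalent formulation of polynomial size.*

**Proof.** Every load is a multiple of $\gamma$ between 0 and $U$, and $L$ is bounded by a constant. This proves the first claim.

For the second, list the parcels of a unit job by job. Form an acyclic network whose nodes record the number of parcels treated so far and the sizes placed in the early and the owned periods. There are at most $L+2B$ such periods, so the number of nodes is polynomial.

An arc forms the next lot and treats it. A final arc selects the rooms, and exists only if the resulting option is admissible. The paths of the network are the admissible options, and $f_o$, $a_{owc}$ and $e_{ot}$ are additive along them. We may therefore replace the variables of each unit by a flow of value one. Path decomposition recovers a solution $z$ with polynomial support. ■

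**Theorem 5.1.** *One of the programs LP has an integer solution of cost at most $v^*+O(\varepsilon)\Phi$.*

**Proof.** We convert the reference schedule, using its residue $\omega$. Call a placed lot *near* if $\rho\le\Xi^\eta$, *medium* if $\Xi^\eta<\rho\le\Xi^{\eta+1}$, and *far* otherwise. Note that $\Xi^\eta=B/(2KmP)$ and $\Xi^{\eta+1}=KmD$. The medium ranges for different $\eta$ are disjoint. Choose $\eta$ so that the medium lots contribute at most $K\Phi/\Xi$ to (5.1).

Drawn lots, and lots in early periods, remain as they are. Among the other lots, call a lot *local* if it is near and its job is either a home job or anchored in an early period. We place the local lots and book the rest.

*Local lots.* Consider a local lot in period $t$ with anchor $\tau$. If $t$ and $\tau$ lie in the same block, the block owns $t$ and the lot stays there. Otherwise, exactly one $\beta\in\{L,L+B,\dots\}$ satisfies $\min\{t,\tau\}\le\beta<\max\{t,\tau\}$. If $t\le\beta$, let $\delta=\beta-t+1$ and use the color left. If $t>\beta$, let $\delta=t-\beta$ and use the color right. Move the lot to the spare period of that color in

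$$(\beta-(\delta+1)P,\;\beta-\delta P].$$

Since $\delta+1\le\rho$ and $\rho P<B$, this period lies in $(\beta-B,\beta]$. It precedes $t$ by at most $2\rho P$. It is owned by the block containing $\tau$, or is early and not reserved if $\tau\le L$. It receives lots from only one period, so its load is at most $U$.

If $L$ is chosen uniformly from its $B$ values, a given near lot is moved with probability at most $\rho/B\le1/(2KmP)$. By (5.1), the expected cost of all moves is at most $\varepsilon\Phi$. Fix an $L$ that attains this bound.

*Booked lots.* Book each remaining lot to the window containing its period. That period is ordinary, and we let its block offer room there of the same class and weight. Then (5.5) holds with equality, and the placed lots and rooms in each period total at most $U$. Booking raises the cost of a lot by at most $h\cdot\mathrm{vol}\cdot D$.

For a far lot, $D\le\rho/(Km)$. For a medium lot, $D\le\Xi\rho/(Km)$. By (5.1) and the choice of $\eta$, each of these two kinds adds at most $\varepsilon\Phi$.

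The remaining booked lots are near lots of jobs that are anchored in a block but are not home jobs. Fix a block that has such jobs, and let $\bar h$ be the least holding rate of its home jobs. The lots in question have rates at most $\bar h$ and lie within a span of $3B$ periods. Booking them therefore adds at most

$$6B\bar hD=6\Lambda\bar hB^2. \tag{5.7}$$

On the other hand, the home jobs of this block have volume at least $\nu B-1$. The base plan produces volume at most $2B+\nu B/4$ within distance $\nu B/16$ of the block. Hence it produces at least $\nu B/2$ of their volume farther away. The home jobs thus contribute at least $\bar h\nu^2B^2/32$ to the sum in Theorem 4.1(a). It follows that the total of (5.7) over all blocks is at most

$$192\Lambda Kv^*/\nu^2=6144\,m^2P^2Kv^*/\nu\le\varepsilon v^*.$$

*Admissibility.* The early loads are at most $U\le2$, so (5.6) holds, and at most $2mL$ units place more than $\varepsilon$ in the early periods. Designate these units as prominent, with their actual early loads. ■

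## 6. Rounding Problem

We now convert a fractional solution of LP into a schedule, with no increase in cost.

**Lemma 6.1.** *Give each option $o$ a vector $A_o$ with $\|A_o\|_1\le\Delta$. From any $z\ge0$ satisfying (5.4), we can find, in polynomial time, an integer solution $\hat z\ge0$ of (5.4) that costs no more and satisfies $\|\sum_oA_o(\hat z_o-z_o)\|_\infty\le2\Delta$.*

**Proof.** Let $F$ be the set of currently fractional variables. Call a coordinate *live* if the absolute values of its entries in the vectors $A_o$, $o\in F$, sum to more than $2\Delta$. If $F\ne\emptyset$, fewer than $|F|/2$ coordinates are live. At most $|F|/2$ units have a fractional variable.

Fix the integer variables. Minimize the cost subject to nonnegativity and (5.4), keeping each live coordinate at its current value. There are fewer than $|F|$ nontrivial equations, so an optimal extreme point has a further integer variable. Repeat until $F$ is empty.

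A coordinate keeps its original value as long as it is live. Afterwards it changes by at most $2\Delta$. ■

**Theorem 6.1.** *A feasible solution of any program LP can be converted in polynomial time into a schedule that costs no more and has loads at most $1+9\varepsilon$.*

**Proof.** Let $A_o$ consist of the numbers $a_{owc}$ and $mEe_{ot}/4$. For prominent units, whose early loads are fixed, replace the latter by zeros. By (5.2) and admissibility, $\|A_o\|_1\le E/2$. Lemma 6.1 selects one option for each unit, so that the left side of (5.5) is at most $E$ and the early loads are at most $U+4\varepsilon$.

It remains to place the booked lots. If there are any, then $T>L$. Extend the sequence of windows backwards by $3mP$ windows, which have no bookings and no rooms. Since $L\ge4mPW$, they lie after period $m$. Every window except possibly the last now contains exactly $W/P=E$ spare periods of each color.

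Fix a class $c$. Go through the windows from last to first, keeping a first-in, first-out queue of lots. In each window, first serve the queue and then append the class $c$ lots booked to that window.

If $c>0$, service puts one lot in each class $c$ room and in each spare period of color $c$. If $c=0$, it adds lots to each class 0 room until their size reaches that of the room, and to each spare period of color 0 until their size reaches 1. Service stops if the queue empties. The overflow in class 0 is less than $\varepsilon$, so these periods have loads at most $U+\varepsilon$.

Let $G_w$ be the weight booked to window $w$, let $R_w\le2mW$ be the weight of its class $c$ rooms, and let $Q_w$ be the weight in the queue after window $w$ has been processed. Since $G_w\le R_w+E$,

$$Q_w\le\max\{0,\;Q_{w+1}-R_w-E\}+G_w\le\max\{G_w,\;Q_{w+1}\}.$$

This also holds for the last window, where the queue starts empty. Hence $Q_w\le2mW+E\le3mW$ for all $w$.

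Each complete window removes weight at least $E$ or empties the queue. A lot is therefore placed in one of the $3mW/E=3mP$ windows that precede the window to which it was booked. It meets its deadline, and costs no more than it was charged. ■

**Proof of Theorem 3.1.** Solve all the programs of Lemma 5.1, and round a cheapest solution by Theorem 6.1. By Theorem 5.1, the resulting schedule costs at most $v^*+O(\varepsilon)\Phi$. Theorem 4.1(c) converts it into a plan with loads at most $1+O(\varepsilon)$ and cost at most $v^*+O(\varepsilon)\Phi$. By (3.5), $\Phi\le2v^*+H^+$. ■

## 7. Time-Varying Capacities

The term $H$ entered only because we emptied the spare periods. We now do without them, and absorb rounding errors by splitting a few cheap lots. We use the jobs of Section 4, without subdivision. In this section, constants hidden in counts and running times depend on $\varepsilon$.

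We consider lots of size at most $(1+\varepsilon)C_{\max}$. Pad each size up to the next number of the form $\gamma(1+\varepsilon)^c$, and call $c$ the class of the lot. There are $O(\log N)$ classes.

A *cell* is an interval of $2^\lambda\le T$ periods that ends at a multiple of $2^\lambda$ and begins by period $T$. A job *sees* a cell $I$ if its anchor is within distance $2Km|I|$ of $I$. A *group* is a pair consisting of a class and a cell. Define

$$r_0=0,\qquad r_{k+1}=r_k+\max\{1,\lfloor r_k/(4m^2)\rfloor\}.$$

A *calendar* for a group is a possibly empty list $\theta_1\le\dots\le\theta_q$ of periods in its cell, where $r_q$ is at most the number of parcels. Thus $q=O(\log N)$. For each $k\le q$, the calendar issues $r_{k+1}-r_k$ *tickets* of type $k$ and requires $r_k-r_{k-1}$ rooms of type $k$. Each room has the padded size of the class.

A *ticket solution* consists of the following.

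- A calendar for every group.
- A period for every required room. A room of type $k$ must lie in its cell, no later than $\theta_k$. The rooms in period $t$ may total at most $(1+\varepsilon)^2C_t$ in size.
- A partition of every job into lots. Each lot is drawn, where this is permitted, or holds its own ticket. The ticket must come from a group with the class of the lot and a cell that the job sees. If it has type $k$, then $\theta_k$ must not exceed the deadline of the lot.

A lot that holds a ticket is charged as if placed in the first period of the cell.

**Lemma 7.1.** *Some ticket solution costs at most $(1+5\varepsilon)v^*$.*

**Proof.** Start from the schedule of Theorem 4.1(b). For a lot placed in period $t$ with anchor $\tau$, take the longest cell that contains $t$ and has length at most $\max\{1,|t-\tau|/(Km)\}$. The job sees this cell. The cell begins at most $|t-\tau|/(Km)$ periods before $t$, so by Theorem 4.1(a) the charges exceed the original costs by at most $\varepsilon v^*$.

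Suppose the lots assigned to a group lie in periods $t_1\le\dots\le t_R$. Let $q$ be the largest index with $r_q\le R$, and put $\theta_k=t_{r_k}$. Locate the rooms of type $k$ in the periods $t_a$ with $r_{k-1}<a\le r_k$. Give lot $a$ a ticket of type $k$ when $r_k\le a<r_{k+1}$. Then $\theta_k\le t_a$, so the deadline condition holds. Lemma 4.1 gives the bound on the rooms in each period. ■

In the next lemma, a schedule may divide a lot into equal shares, each placed separately with its own setup. The proof of Theorem 4.1(c) only scales production quantities, so it applies to such schedules without change.

**Lemma 7.2.** *A ticket solution of cost $Z$ yields a schedule with cost at most $(1+\varepsilon)Z$ and loads at most $(1+\varepsilon)^3C_t$.*

**Proof.** Fix a group. Number its rooms, and separately its lots, in order of nondecreasing type. If lot $a$ has type $k$, then $a<r_{k+1}$, and each of the first $r_k$ rooms meets its deadline.

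Divide the lots into consecutive batches of $m^2$. From every complete batch except the first, remove a lot with the least setup cost. Assign the remaining lots to rooms $1,2,\dots$ in order.

We claim that a remaining lot $a$ of type $k$ receives one of the first $r_k$ rooms. This is clear if $a\le r_k$. Otherwise $r_{k+1}-r_k\ge2$, so $a>r_k\ge8m^2$ and

$$a-r_k<\frac{a}{4m^2}\le\frac{a}{m^2}-2\le\Big\lfloor\frac{a-1}{m^2}\Big\rfloor-1 .$$

At least the last number of lots have been removed before lot $a$, which proves the claim.

Divide each removed lot into $m$ equal shares. Add these to the rooms of $m$ remaining lots of the preceding batch. Those lots have no larger type, so their rooms meet its deadline. Each room receives at most one share, of size at most $\varepsilon$ times its own.

The additional setups cost at most $\varepsilon$ times the setup cost of the batch from which the lot was removed. All rooms lie in the cell, so no holding cost exceeds its charge. ■

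**Proof of Theorem 3.2.** By Lemmas 7.1 and 7.2 and Theorem 4.1(c), it suffices to find a cheapest ticket solution.

Call a group with cell $I$ *active* in the periods within distance $2Km|I|$ of $I$. These periods form an interval that contains every possible location of its rooms and the anchor of every job that sees $I$. In any period, a bounded number of cells of each length belong to active groups. Thus $O(\log^2N)$ groups are active.

Use dynamic programming over $t=1,\dots,T$. For each active group, the state records the calendar and, for each type, the numbers of tickets used and rooms located so far. This is a list of $O(\log^3N)$ integers, each polynomially bounded in $N$. In period $t$ we take four steps.

1. Choose calendars for the groups that become active.
2. Process the jobs anchored in $t$, one lot at a time, recording also the number of parcels treated.
3. Choose the rooms to be located in $t$, subject to the bound on their total size.
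4. Check that all rooms have been located for each group that is active for the last time, and delete those groups from the state.

The paths of this dynamic program correspond to the ticket solutions, with the same costs. It has $N^{O(\log^3N)}$ states and transitions. ■

## 8. Conclusions

With stationary costs, a small amount of overtime changes the character of the multi-item capacitated lot size problem. Without overtime, the problem has no polynomial approximation scheme unless P = NP. With any fixed fraction of overtime and constant capacity, it has a quasi-polynomial scheme for all demands, and a polynomial one whenever $h_id_{it}\le s_i$ throughout.

The polynomial scheme has the form that Leung, Magnanti and Vachani were looking for: a formulation fixed a priori, followed by the construction of a plan from its fractional solution. Single item inequalities do not suffice for this purpose. It is enough to describe exactly, for each short block of periods, a bounded volume of the jobs with the highest holding rates, and to link the blocks by aggregate constraints.

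Our constants are very large, and the algorithms are not practical as stated. Whether block formulations with small parameters close the gaps left by single item facets is a question for computation. Two theoretical questions also remain. We have not removed the term $\varepsilon H^+$ in polynomial time, and we do not know whether a constant factor can be guaranteed in polynomial time without overtime.
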